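# An Obstruction to Finite Formulas for Lyapunov–Krasovskii Functionals of Robust Type and for Optimal Costs in Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system with one delay, a Lyapunov–Krasovskii functional of complete type is obtained from a matrix exponential. Functionals of robust type, like linear-quadratic optimal costs, solve an operator Riccati equation and are in general only approximated. This article decides when the trace $J=\operatorname{tr}(B^\top P_{\rm xx}B)$, formed from the leading matrix of the stabilizing solution, has a finite formula in the wide sense of satisfying an algebraic differential equation. The setting is that of retarded systems of any dimension with finitely many point delays, commensurate or not. As a function of the robustness bound or of a scalar state weight, $J$ is algebraic if the singular values of the frequency response are algebraic in the frequency. Otherwise it satisfies no algebraic differential equation. As a function of a common scale of the delays, $J$ satisfies such an equation if and only if the Hamiltonian characteristic polynomial is the product of a retarded and an advanced factor. In the negative cases, for all but countably many parameter values, no finite sequence of algebraic operations, exponentials, logarithms, and extractions of characteristic roots yields $P_{\rm xx}$.

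## I. Introduction

This article asks whether the Riccati equation of a time-delay system can be solved in finite terms. For the Lyapunov equation with one delay, the answer is affirmative. The delay Lyapunov matrix, which determines the Lyapunov–Krasovskii (LK) functionals of complete type, results from a matrix exponential and a finite linear system [1], [2].

Scholl [3] introduced LK functionals of robust type in order to keep the benefits of the complete type while removing its conservatism. They reach the small-gain robustness bound and have a known structure. However, they solve an operator-valued algebraic Riccati equation (ARE), and they are computed by approximation [4]. It is natural to ask whether a counterpart of the Lyapunov matrix formula has merely been overlooked.

The same question arises in linear-quadratic (LQ) control with state delay, which goes back to Krasovskii [5] and Ross and Flügge-Lotz [6]. General methods discretize or iterate [7], [8]. Exact solutions are known for specially tailored costs [9], [10] and for problems with pure delays in the input and output channels [11]. Characteristic functions of mixed type are known to have holomorphic factorizations [12], but these are not finite formulas. We know of no published proof that a finite formula for the cost in terms of the data is impossible.

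We give such a proof and identify the exceptions. The results concern a trace $J$ of the matrix $P_{\rm xx}$ that multiplies $\phi(0)$ in the functional. Any formula for this matrix, or for the corresponding feedback gain, would give one for $J$. On any parameter interval where the stabilizing solution exists, the following holds.

- In the weight, $J$ is either algebraic or, like the gamma function, satisfies no algebraic differential equation. The first case occurs exactly when the delays are invisible in the singular values of the frequency response (Thm. 5.1).
- In the delay, $J$ satisfies an algebraic differential equation exactly when a factorization condition holds (Thm. 6.1).
- In the negative cases, the obstruction persists at each individual parameter value outside a countable set, and for every solution of the ARE (Thm. 7.1).

In particular, with unstructured perturbations, the negative case in the weight occurs for *every* system with infinitely many characteristic roots.

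The main idea is to continue $J$ to complex parameter values. Along a loop, stable and unstable roots of the Hamiltonian system are exchanged, and $J$ changes by a signed sum of these roots. A differential equation for $J$ would bound the differential order of all such sums. We show that this order is unbounded.

The main difficulty is that neither the monodromy group nor the relations among the roots are known in advance, and no genericity is assumed. We deduce from Ax's theorem [13] that nonalgebraic roots are algebraically independent unless two of them are affinely related. A fixed-point argument then replaces any detailed knowledge of the group.

Several ingredients are borrowed. The integral in Sec. III is a version of the entropy formula [14]. Monodromy with a countable singular set is used as in [15]. The reduction of dependence to pairs is modeled on geometric triviality in differential algebra, cf. [16]. The fact used about almost invariant sets is from [17].

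*Structure.* Sec. II states the problem. Sec. III expresses $J$ as an integral, and Sec. IV gives a transcendence criterion for such integrals, which is proven in the Appendix. Secs. V–VII contain the main results. Examples and conclusions follow in Secs. VIII and IX.

*Notation.* We write $F^\sim(s)=F(-s)^\top$. An *exponential sum* is a finite sum $\sum c_je^{a_js}$ with complex constants $c_j,a_j$. The field of meromorphic functions of $s\in\mathbb C$ is $\mathcal M$. The symmetric difference of sets is $\triangle$. After (1), the letter $t$ denotes a parameter rather than time.

## II. Problem statement and preliminaries

Consider
$$\dot x(t)=\sum_{k=0}^N A_kx(t-h_k),\qquad 0=h_0<h_1<\dots<h_N,\tag{1}$$
with $A_k\in\mathbb R^{n\times n}$. Let
$$A(s)=\sum_kA_ke^{-h_ks},\qquad \Delta(s)=sI-A(s),\qquad \delta=\det\Delta.$$
On $L_2([-h_N,0],\mathbb C^n)\times\mathbb C^n$, the generator of (1) is $\mathscr A(\phi,\phi(0))=(\phi',\sum_kA_k\phi(-h_k))$, defined for absolutely continuous $\phi$ with $\phi'\in L_2$.

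Let $Q,R\in\mathbb R^{n\times n}$ be symmetric. A *solution of the ARE* is a real bounded self-adjoint operator $\mathscr P$ such that
$$2\operatorname{Re}\langle\mathscr P\psi,\mathscr A\psi\rangle+r^HQr+v^HRv=0\quad\text{for all }\psi=(\phi,r)\in D(\mathscr A).\tag{2}$$
Here
$$v=P_{\rm xx}r+\int_{-h_N}^0P_{\rm xz}(\theta)\phi(\theta)\,\mathrm d\theta$$
is the $\mathbb C^n$-component of $\mathscr P\psi$. Put
$$K(s)=P_{\rm xx}+\int_{-h_N}^0P_{\rm xz}(\theta)e^{s\theta}\,\mathrm d\theta,\qquad \delta_c=\det(\Delta-RK).$$
The solution is *stabilizing* if $\delta_c$ has no zero with $\operatorname{Re}s\ge0$. For the stabilizing solution we study
$$J=\operatorname{tr}(RP_{\rm xx}).$$

The principal case is
$$Q=q\,C^\top C,\qquad R=BB^\top,\qquad G=C\Delta^{-1}B,\tag{3}$$
with real $B,C,q$, so that $J=\operatorname{tr}(B^\top P_{\rm xx}B)$. It has two interpretations.

- **Robust type.** Let $N=1$, let (1) be asymptotically stable, and let $C=\left[\begin{smallmatrix}C_1\\C_0\end{smallmatrix}\right]$ and $q=\gamma^2$ with $0<\gamma<\gamma_{\max}=1/\|G\|_{H_\infty}$. Then the stabilizing solution exists. Its quadratic form plus $\gamma^2\int_{-h_1}^0\|C_1\phi\|_2^2$ is an LK functional of robust type, with first term $\phi(0)^\top P_{\rm xx}\phi(0)$ [3, Sec. VI].
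- **LQ control.** For $q<0$, add $Bu$ to (1). Then (2) is the ARE for the cost $\int_0^\infty(|q|\|Cx\|_2^2+\|u\|_2^2)$, with cost operator $-\mathscr P$. Thus $-J$ is the sum of the optimal costs after a unit impulse in each input channel.

We use a deliberately wide notion of a finite formula.

**Definition 2.1 (Differentially algebraic function).** An analytic function $f$ is *differentially algebraic* if $\Phi(t,f,f',\dots,f^{(\nu)})=0$ for some $\nu$ and some nonzero complex polynomial $\Phi$. Otherwise it is *differentially transcendental*. ◀

This class is closed under arithmetic, composition, inversion, differentiation, and indefinite integration [18]. It contains the elementary functions, the Lambert function, and the Bessel, hypergeometric, elliptic, and Painlevé functions. For a complete-type functional with one delay, $P_{\rm xx}$ is linear in the weight and elementary in the delay [2], so it belongs to the class.

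Let $\operatorname{ord}f$ be the transcendence degree of $\mathbb C(t,f,f',\dots)$ over $\mathbb C(t)$. It is finite exactly when $f$ is differentially algebraic, and it is preserved by analytic continuation.

We rely on two classical theorems.

**Theorem 2.2 (Ax [13]).** Let $f_1,\dots,f_\ell$, $\ell\geq1$, be holomorphic germs in one variable that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb C(f_1,\dots,f_\ell,e^{f_1},\dots,e^{f_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$. ◀

**Theorem 2.3 (Ritt [19]).** An entire function that satisfies a nonzero polynomial equation with exponential sums as coefficients is an exponential sum. ◀

## III. The trace as a frequency integral

Define the Hamiltonian matrix and its characteristic function by
$$H(s)=\begin{bmatrix}A(s)&R\\-Q&-A^\sim(s)\end{bmatrix},\qquad \chi(s)=\det(sI-H(s)).$$

**Lemma 3.1 (Trace formula).** Every solution of (2) satisfies $\chi=(-1)^n\delta_c\delta_c^\sim$. If $\chi$ has no imaginary root, then
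$$\operatorname{tr}(RP_{\rm xx})=2\sum_js_j-\frac1{2\pi}\int_{\mathbb R}\left[\log\frac{(-1)^n\chi(i\omega)}{(1+\omega^2)^n}+2\operatorname{Re}\frac{n+\operatorname{tr}A(i\omega)}{1+i\omega}\right]\mathrm d\omega,\tag{4}$$
where the $s_j$ are the finitely many zeros of $\delta_c$ in $\operatorname{Re}s>0$, counted with multiplicity. ◀

*Proof.* For $\psi=(e^{i\omega\,\cdot}r,r)$, we have $\mathscr A\psi=i\omega\psi-(0,\Delta(i\omega)r)$ and $v=K(i\omega)r$. Hence (2) gives, first on the imaginary axis and then everywhere,
$$\Delta^\sim K+K^\sim\Delta=Q+K^\sim RK.\tag{5}$$
Consequently,
$$\begin{bmatrix}I&0\\-K^\sim&I\end{bmatrix}(sI-H)\begin{bmatrix}I&0\\K&I\end{bmatrix}=\begin{bmatrix}\Delta-RK&-R\\0&-(\Delta-RK)^\sim\end{bmatrix},$$
which proves the first claim.

In $\operatorname{Re}s\ge0$, the function $A$ is bounded, and $K(s)\to P_{\rm xx}$ uniformly as $|s|\to\infty$ by the Riemann–Lebesgue lemma. Thus there are finitely many $s_j$. With the branch of the logarithm that vanishes at infinity,
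$$F(s)=\log\left(\frac{\delta_c(s)}{(s+1)^n}\prod_j\frac{s+s_j}{s-s_j}\right)+\frac{n+\operatorname{tr}A(s)}{s+1}$$
is holomorphic in that half-plane, and
$$F(s)=\Big(2\sum_js_j-\operatorname{tr}(RP_{\rm xx})\Big)\frac1s+o(1/s).$$
Cauchy's theorem on large half-discs gives
$$\lim_{T\to\infty}\int_{-T}^TF(i\omega)\,\mathrm d\omega=\pi\Big(2\sum_js_j-\operatorname{tr}(RP_{\rm xx})\Big).$$
The product over $j$ has modulus one on the axis. Taking real parts yields (4). ∎

We apply the lemma to two families. In each, the parameter $t$ ranges over an open real interval $\mathcal I$ on which a stabilizing solution exists.

- **Weight.** In (3), let $t=q$ and $\hat J=J$. Then
$$\chi(q,s)=(-1)^n\delta(s)\delta(-s)f(q,s),\qquad f=\det(I-qG^\sim G).\tag{6}$$
- **Delay.** Fix $A_k,Q,R$, and use the delays $\rho h_k$ with $t=\rho>0$. Replace $s$ by $s/\rho$ in (5) and multiply by $\rho$. This gives (5) for the delays $h_k$ and the matrices $\rho A_k,\rho Q,\rho R$. The proof above therefore applies with
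$$\hat J=\rho J,\qquad\chi(\rho,s)=\det(sI-\rho H(s)).\tag{7}$$

In both cases, the sum in (4) is empty and the second term of the integrand is affine in $t$. The integrand extends holomorphically in $t$ and is $O(\omega^{-2})$ locally uniformly, because the terms of order $1/\omega$ cancel. Hence $\hat J$ is analytic on $\mathcal I$, and
$$\hat J''(t)=y(t):=-\frac1{2\pi i}\int_{i\mathbb R}\partial_t^2\log\chi(t,s)\,\mathrm ds.\tag{8}$$
So $J$ is differentially algebraic if and only if $y$ is.

## IV. A transcendence criterion

Both (6) and (7) have the form
$$\chi(t,s)=\sum_{(k,\tau)\in\mathcal N}c_{k,\tau}(t)\,s^ke^{-\tau s}.\tag{9}$$
Here $\mathcal N\subset\{0,\dots,D\}\times\mathbb R$ is finite and the $c_{k,\tau}$ are nonzero polynomials. The only term with $k=D$ is $s^D$, and the $c_{D-1,\tau}$ have degree at most one. This section treats any such $\chi$. In every vertical strip, locally uniformly in $t$,
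$$\chi=s^D(1+O(1/s)),\qquad\partial_t^2\log\chi=O(s^{-2}).\tag{10}$$

The first lemma is a parametric form of the classical description of root chains [20, Ch. 12].

**Lemma 4.1 (Large roots).** Suppose that no $c_{k,\tau}$ vanishes at $t_1$.

(a) Uniformly for $t$ near $t_1$, every large root satisfies $\operatorname{Re}s=\mu\log|s|+O(1)$ for one of finitely many real $\mu\neq0$.

(b) A continuously varying root cannot tend to infinity while $t\to t_1$.

(c) If some $\tau>0$ occurs in (9), then $\chi(t_1,\cdot)$ has infinitely many roots in the left half-plane. The same holds for $\tau<0$ and the right half-plane. ◀

*Proof.* (a) At a root, the two largest of the numbers $|s^ke^{-\tau s}|$ agree up to a bounded factor. For large $|s|$ they belong to different $\tau$. This gives the claim with $\mu=(k-k')/(\tau-\tau')$, and (10) excludes $\mu=0$.

(b) Given $\mu\ne0$, let
$$w=s-\mu\log s,\qquad \kappa=\max_{\mathcal N}(k-\mu\tau),\qquad \pi_\mu(\xi)=\sum_{k-\mu\tau=\kappa}c_{k,\tau}(t_1)\xi^k.$$
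The polynomial $\pi_\mu$ is nonzero. As $s\to\infty$ and $t\to t_1$ with $\operatorname{Re}w$ bounded,
$$\chi=s^\kappa e^{\kappa w/\mu}\big(\pi_\mu(e^{-w/\mu})+o(1)\big).\tag{11}$$
Along an escaping root, the number $\mu$ in (a) is eventually constant. By (11) and continuity, $e^{-w/\mu}$ converges to a nonzero root of $\pi_\mu$. Then $w$ converges, which contradicts $s\to\infty$.

(c) Suppose some $\tau>0$ occurs. As $\mu$ decreases from $0$, the maximizer of $k-\mu\tau$ must change from $(D,0)$ to another pair. For some $\mu<0$, therefore, $\pi_\mu$ has at least two terms and hence a nonzero root $e^{-w_0/\mu}$. By (11) and Hurwitz's theorem, there is a root of $\chi$ with $w$ close to $w_0+2\pi i\mu j$ for every large integer $j$. The case $\tau<0$ is symmetric. ∎

By (10), $\chi(t,\cdot)$ never vanishes identically. Outside a discrete subset, the curve $\{\chi=0\}\subset\mathbb C^2$ is therefore locally the graph of one holomorphic function of $t$. Let $E$ be the countable set formed by the $t$-coordinates of the exceptional points and the zeros of the $c_{k,\tau}$.

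Fix $t_0\notin E$. From now on, a *root* is a germ $\sigma(t)$ at $t_0$ with $\chi(t,\sigma(t))=0$. Its multiplicity is $m_\sigma$.

Every root can be continued along every path that avoids $E$. Indeed, by Lem. 4.1(b), a partial continuation has a finite cluster point, near which the curve is a single graph. Loops at $t_0$ that avoid $E$ thus induce a group $\Gamma$ of permutations of the roots. These permutations preserve multiplicities and all polynomial relations among $t$, the roots, and their derivatives.

Call a root *transcendental* if it is not algebraic over $\mathbb C(t)$.

**Lemma 4.2 (Orbits).** The nonconstant roots form finitely many $\Gamma$-orbits, one for each irreducible factor of $\chi$ in $\mathcal M[t]$. An orbit is infinite if and only if its roots are transcendental. ◀

*Proof.* Each irreducible factor defines a connected Riemann surface $\mathcal S$. It is a finite branched covering of the $s$-plane, and $t$ is meromorphic on it [21, §8]. After removal of the poles of $t$, these surfaces are the normalizations of the components of $\{\chi=0\}$ on which $s$ is not constant. Removing countably many points leaves $\mathcal S$ path connected. This proves the first claim.

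An algebraic root has a finite orbit. Conversely, suppose the orbit belonging to $\mathcal S$ has $p<\infty$ elements. Then every value $t\notin E$ has exactly $p$ preimages in $\mathcal S$. Small neighborhoods of the preimages of $t_0$ already supply $p$ preimages of each nearby value. Since $t$ is an open map, $1/(t-t_0)$ is bounded outside a compact subset of $\mathcal S$.

The elementary symmetric functions of $1/(t-t_0)$ over the fibers of $s$ are thus meromorphic on $\mathbb C$ and bounded near infinity. They are rational, so $t$ and $s$ are algebraically dependent on $\mathcal S$. ∎

**Theorem 4.3 (Transcendence criterion).** Let $\chi$ be as in (9), and suppose that $\chi(t_0,\cdot)$ has no imaginary root. If some orbit contains infinitely many roots with $\operatorname{Re}\sigma(t_0)<0$ and infinitely many with $\operatorname{Re}\sigma(t_0)>0$, then $y$ from (8) is differentially transcendental. ◀

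*Proof.* See the Appendix. ∎

## V. Dependence on the weight

We say that the delays are *invisible* in $G$ if the singular values of $G(i\omega)$ are algebraic functions of $\omega$. An algebraic function in $\mathcal M$ is rational, so this means that $f(q,s)$ from (6) is rational in $s$.

For one delay, invisibility means that the singular values do not change when the delay is varied, since $e^{-h_1s}$ is transcendental over $\mathbb C(s)$. For any number of delays, it holds if $G=\Lambda_1G_0\Lambda_2$ with $G_0$ rational and $\Lambda_1,\Lambda_2$ diagonal matrices of pure delays.

**Theorem 5.1 (Dichotomy in the weight).** Consider (3) with arbitrary fixed delays. Suppose that the stabilizing solution exists for $q$ in an open interval $\mathcal I$.

(a) If the delays are invisible in $G$, then $J$ is an algebraic function of $q$.

(b) Otherwise, $J$ is differentially transcendental on every open subinterval of $\mathcal I$.

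For $q=\gamma^2$, the same holds in the variable $\gamma$. ◀

*Proof.* (a) The rational function $f$ tends to $1$ as $s\to\infty$. Hence $f=a(q,s)/a(0,s)$ with a real polynomial $a$ that is monic in $s$. By (4) and (6),
$$J(q)-J(q_0)=-\frac1{2\pi}\int_{\mathbb R}\log\left|\frac{a(q,i\omega)}{a(q_0,i\omega)}\right|\mathrm d\omega.$$
The principal value of $\int\log|1-\zeta/(i\omega)|\,\mathrm d\omega$ is $\pi|\operatorname{Re}\zeta|$. Therefore
$$J(q)=\text{const}-\tfrac12\sum_j|\operatorname{Re}\zeta_j(q)|,$$
where the $\zeta_j(q)$ are the roots of $a(q,\cdot)$. This function is semialgebraic and analytic, hence algebraic.

(b) Choose $q_0\in\mathcal I\setminus E$. Since $f(0,s)=1$ and $f$ is not rational, some solution $q(s)$ of $f=0$ is not algebraic. By Lem. 4.2, the component of $\{\chi=0\}$ that contains it gives an infinite orbit.

The function $\chi$ is real and even in $s$. Thus $(q,s)\mapsto(\bar q,-\bar s)$ permutes the components of $\{\chi=0\}$. The chosen component covers the $s$-plane, apart from a discrete set. Over imaginary $s$ with $\delta(s)\ne0$, all its values of $q$ are real, because $G^\sim G$ is Hermitian there. The reflection fixes these uncountably many points, so it maps the component onto itself.

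The values of the orbit at $q_0$ are therefore symmetric about the imaginary axis. None lies on the axis, by Lem. 3.1. Theorem 4.3 applies, and analyticity extends its conclusion to every open subinterval.

Finally, the substitution $q=\gamma^2$ preserves both alternatives. ∎

**Corollary 5.2 (Unstructured perturbations).** If $\operatorname{rank}B=\operatorname{rank}C=n$ and (1) has infinitely many characteristic roots, then case (b) holds. ◀

*Proof.* The coefficient of $q^n$ in $f$ is a nonzero constant divided by $\delta(s)\delta(-s)$. It has infinitely many poles. ∎

**Remark 5.3 ($H_\infty$ state feedback).** Let $Q=C^\top C$, $R=qB_1B_1^\top-B_2B_2^\top$, and $G_i=C\Delta^{-1}B_i$. Then
$$f:=\frac{\chi(q,s)}{\chi(0,s)}=\frac{\det(I+G_2G_2^\sim-qG_1G_1^\sim)}{\det(I+G_2G_2^\sim)}.$$
Its roots in $q$ are again real for imaginary $s$. The same proof shows that $\operatorname{tr}(RP_{\rm xx})$ is algebraic in $q$ if $f$ is rational, and differentially transcendental otherwise. ◀

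## VI. Dependence on the delay

Let
$$\Xi(\lambda,s)=\det(\lambda I-H(s)).$$
Call a monic polynomial in $\lambda$ *retarded* if its coefficients are finite sums $\sum c_\tau e^{-\tau s}$ with all $\tau\ge0$. Call it *advanced* if all $\tau\le0$. We say that $\Xi$ *splits* if it is the product of a retarded and an advanced polynomial.

For a Lyapunov equation, $R=0$ makes $H$ block triangular, so $\Xi$ always splits.

**Theorem 6.1 (Dichotomy in the delay).** Fix $A_k$ and symmetric $Q,R$. Suppose that the stabilizing solution for the delays $\rho h_k$ exists for $\rho$ in an open interval $\mathcal I\subset(0,\infty)$.

(a) If $\Xi$ splits, then $J$ is differentially algebraic in $\rho$. Near each point of $\mathcal I\setminus E$, $\rho J$ is an affine function plus an integer combination of finitely many roots of (7).

(b) Otherwise, $J$ is differentially transcendental on every open subinterval of $\mathcal I$. ◀

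*Proof.* Choose $\rho_0\in\mathcal I\setminus E$. A monic factor $\Xi_i$ of degree $D_i$ gives the factor $\chi_i=\rho^{D_i}\Xi_i(s/\rho,s)$ of (7).

(a) Write $\chi=\chi_+\chi_-$ accordingly. In the right half-plane, the retarded factor $\chi_+$ has finitely many roots, and $\partial_\rho^2\log\chi_+=O(s^{-2})$. The same holds for $\chi_-$ in the left half-plane. Close the contour in (8) on the respective side for each factor. The residues are integer multiples of $\sigma''$, which gives the stated form of $\rho J$. Each root is differentially algebraic by Lem. A.2.

(b) Factor $\Xi$ into monic irreducible polynomials $\Xi_i\in\mathcal M[\lambda]$. Their coefficients are symmetric functions of some of the eigenvalues of $H(s)$. They are therefore entire, bounded on vertical strips, and algebraic over the exponential sums. By Thm. 2.3 they are exponential sums, and boundedness on the imaginary axis makes the exponents real.

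Since $\Xi$ does not split, some $\Xi_i$ contains both a positive and a negative $\tau$. The associated $\chi_i$ has the form (9) and is irreducible in $\mathcal M[\rho]$. Its only possible constant root is $0$, because $\chi_i(0,s)=s^{D_i}$. By Lem. 4.2, its other roots form one orbit. By Lem. 4.1(c), infinitely many of them lie in each half-plane. Theorem 4.3 applies. ∎

**Remark 6.2 (Commensurate delays).** Let all $h_k$ be integer multiples of $h$, and let $z=e^{-hs}$. If $\Xi$ splits, its two factors can be chosen in $\mathbb C[\lambda,z]$ and $\mathbb C[\lambda,z^{-1}]$.

Indeed, monic factors of a retarded polynomial have coefficients bounded in the right half-plane, so they are retarded. The advanced case is analogous. The product of all retarded irreducible factors of $\Xi$ is invariant under $s\mapsto s+2\pi i/h$, and so is the complementary factor. Splitting can thus be tested by factoring a polynomial in two variables. ◀

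## VII. Individual parameter values

The preceding theorems exclude formulas that are valid on an interval. They leave open a finite procedure whose steps depend on the parameter value. We now exclude this as well.

Call a number *finitely computable* from given real data if it is a coordinate of a solution $x\in\mathbb C^p$, with nonzero Jacobian determinant, of a square system
$$F(x_1,\dots,x_p,e^{x_1},\dots,e^{x_p})=0.\tag{12}$$
The components of $F$ are polynomials with coefficients in the ring generated by the data.

These numbers form the exponential algebraic closure of the data. It is a field, and repeating the construction adds nothing [22]. It is therefore closed under exponentials, logarithms, complex conjugation, and taking roots of polynomials and quasi-polynomials. (A multiple root is a simple root of a derivative.) Its real elements form a real closed field, so it also contains the finite optimal value of any semidefinite program with data in it.

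**Theorem 7.1 (No finite procedure).** In case (b) of Thm. 5.1 or Thm. 6.1, the following holds for all but countably many $t\in\mathcal I$. For every solution of (2), stabilizing or not, some entry of $P_{\rm xx}$ is not finitely computable from $t$ and the fixed matrices and delays. ◀

*Proof.* There are countably many systems (12) with coefficients polynomial in $t$ and the fixed data. For each system, the nonsingular solutions $(t,x)$ are covered by countably many graphs of holomorphic functions $x(t)$ over discs.

Each coordinate of such a function is differentially algebraic, since the finitely generated field $\mathbb C(t,x,e^x)$ is closed under differentiation. By the identity theorem, it agrees with $J$ at only countably many points. Hence $J(t)$ is finitely computable for only countably many $t$.

By (4), the trace of any other solution differs from $J(t)$ by twice a finite sum of characteristic roots of the Hamiltonian system. That difference is finitely computable. ∎

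## VIII. Examples

**Example 8.1 (The benchmark of [1] and [3]).** Let $N=1$, $h_1=h$, $C_0=C_1=I$, and
$$A_0=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\-1&1\end{bmatrix}.$$
Then $\delta(s)=(s+1)^2+(1-s)e^{-hs}$ has infinitely many zeros. For $B=I$, Cor. 5.2 applies. For $B=[0\ \ 1]^\top$,
$$f=1-\frac{2q(1-s^2)}{\delta(s)\delta(-s)}$$
is not rational. In both cases, and for every $h>0$, $J$ is differentially transcendental in $\gamma\in(0,\gamma_{\max})$.

For the dependence on $h$, note that $\Xi=a(\lambda)z+b(\lambda)+a(-\lambda)z^{-1}$ with $a\neq0$. By Rem. 6.2, splitting would make the discriminant $b(\lambda)^2-4a(\lambda)a(-\lambda)$ a square in $\mathbb C[\lambda]$. With $\eta=1-\lambda^2$ and $\beta=2\gamma^2$, this discriminant is
$$\begin{aligned}&\big((\eta-\beta)^2-\eta-6\beta\big)^2-40\beta\eta&&\text{for }B=I,\\&\eta^2\big[(\eta-1-\beta)^2-4\beta\big]&&\text{for }B=[0\ \ 1]^\top.\end{aligned}$$
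A polynomial $F^2-c$ with $c\ne0$ and $\deg c<\deg F$ is never a square. Hence, for every $\gamma>0$, $J$ is also differentially transcendental in $h$ on every open interval where $\gamma<\gamma_{\max}$. ◀

**Example 8.2 (An exceptional parameter value).** Let
$$A_0=\begin{bmatrix}0&1\\-6&-5\end{bmatrix},\quad A_1=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C^\top C=\begin{bmatrix}24&0\\0&3\end{bmatrix}.$$
Here $\delta=(s+3)(s+2)+(s-1)e^{-hs}$ and $\chi=\delta\delta^\sim-q(24-3s^2)$. The delay is visible, so $J$ is differentially transcendental in $q$.

At $q=1$, however,
$$\chi=\tilde\delta\,\tilde\delta^\sim,\qquad\tilde\delta=(s+3)(s+1)+(s-2)e^{-hs}.$$
Neither $\delta$ nor $\tilde\delta$ vanishes in $\operatorname{Re}s\ge0$, because their undelayed terms dominate there. Hence $\|G\|_{H_\infty}<1$, and the stabilizing solution exists. Evaluating (4) by means of $\tilde\delta$ gives $J=1$ for every $h$.

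Thus the exceptional set in Thm. 7.1 can be nonempty, and the criteria of Thms. 5.1 and 6.1 differ. ◀

## IX. Conclusion

LK functionals of robust type share the guaranteed existence and the known structure of the complete type. Unless the delay is invisible in the singular values, they do not share its finite formula. The same obstruction holds for LQ costs with any finite number of point delays.

The statements have precise limits. The affirmative cases concern the trace $J$, not the entire solution. The negative cases do not exclude definite integrals, of which (4) is one, or finitely parameterized functionals that satisfy only a Riccati inequality. Neutral systems remain open, since infinitely many of their roots can lie in a vertical strip.

## Appendix: Proof of Theorem 4.3

We work in an algebraic closure of the field of meromorphic germs at $t_0$. Let $\mathbb K$ be the algebraic closure of $\mathbb C(t)$ in it, and let $\operatorname{td}$ denote transcendence degree over $\mathbb K$. The symbol $\mathrm d$ denotes the differential over $\mathbb K$, so $\mathrm dt=0$. Primes still denote derivatives in $t$.

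We use two standard facts [23, Ch. VIII]. Elements are algebraically independent over $\mathbb K$ if and only if their differentials are linearly independent. Algebraically independent extensions of $\mathbb K$ are linearly disjoint.

### 1) Relations among the roots

Call two transcendental roots *equivalent* if $\tilde\sigma=r\sigma+c$ with $r\in\mathbb R\setminus\{0\}$ and $c\in\mathbb C$.

**Lemma A.1 (Bounded classes).** Only finitely many pairs $(r,c)$ occur. In particular, the sizes of the equivalence classes are bounded by some $b_0$. ◀

*Proof.* By continuation, the map $s\mapsto rs+c$ sends the values at $t_0$ of the orbit of $\sigma$ onto those of the orbit of $\tilde\sigma$. By Lem. 4.2, these orbits are infinite and there are finitely many of them. It therefore suffices to show that the affine maps with real slope that preserve one such set form a finite group.

A slope with $|r|\neq1$ would produce a finite accumulation point of roots. A nonzero translation would produce an infinite arithmetic progression of roots, contrary to Lem. 4.1(a). So the slope embeds the group into $\{\pm1\}$. ∎

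For a transcendental root $\sigma$, choose a $\mathbb Q$-subspace $\mathcal T_\sigma\subset\mathbb R$ of least dimension $\ell_\sigma$ such that $\sigma$ is algebraic over $\mathbb K(e^{\tau\sigma}:\tau\in\mathcal T_\sigma)$. Since (9) is monic in $s$, we have $1\le\ell_\sigma<\infty$. Let $L_\sigma$ be the algebraic closure of this field.

**Lemma A.2 (The field of a root).** For any basis $(\tau_i)$ of $\mathcal T_\sigma$, the elements $z_i=e^{\tau_i\sigma}$ form a transcendence basis of $L_\sigma$ over $\mathbb K$. Moreover, $L_\sigma$ is closed under differentiation. ◀

*Proof.* By Thm. 2.2, $\sigma$ and the $z_i$ are algebraically independent over $\mathbb C$. Hence $\operatorname{td}L_\sigma=\ell_\sigma$, which proves the first claim.

It also follows that $L_\sigma$ is the algebraic closure of $\mathbb C(\sigma,z)$. That field is stable under the derivation $w\mapsto w'/\sigma'$, and so is $L_\sigma$. Applying this derivation to $t$ gives $1/\sigma'\in L_\sigma$, which proves the second claim. ∎

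**Proposition A.3 (Independence).** If $\sigma_1,\dots,\sigma_p$ are pairwise inequivalent transcendental roots, then their fields $L_1,\dots,L_p$ are algebraically independent over $\mathbb K$. ◀

*Proof.* Take a counterexample with $p\geq 2$ minimal, and let $L$ be the compositum. Let $\ell$ be the dimension over $\mathbb Q$ of
$$\mathcal R=\Big\{(\tau_j)\in\bigoplus_j\mathcal T_j:\ \sum_j\tau_j\sigma_j\in\mathbb C\Big\}.$$
Theorem 2.2 gives
$$\operatorname{td}L\ge\sum_j\ell_j-\ell.\tag{13}$$
Since the fields are dependent, $\ell\ge1$.

By minimality, any $p-1$ of the roots are algebraically independent. Every nonzero element of $\mathcal R$ thus has all components nonzero. Hence each projection $\mathcal R\to\mathcal T_j$ is injective. Moreover $p\ge3$, since for $p=2$ the roots would be equivalent.

We claim that the projections are onto. Let $\mathcal T_j'$ be the image in $\mathcal T_j$. The compositum of the $L_i$ with $i\ne j$ contains $\sigma_j$ and all $e^{\tau\sigma_j}$ with $\tau\in\mathcal T_j'$. If $\ell<\ell_j$, these elements have transcendence degree $\ell+1$, by Lem. A.2 and the minimality of $\ell_j$. Then $\operatorname{td}L\le\sum_i\ell_i-\ell-1$, contradicting (13). This proves the claim.

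Choose a basis $(\tau_{ij})_j$, $i=1,\dots,\ell$, of $\mathcal R$. Put $z_{ij}=e^{\tau_{ij}\sigma_j}$ and $x_j=\tau_{1j}\sigma_j$. Then
$$\sum_j\mathrm dx_j=0,\qquad\sum_j\frac{\mathrm dz_{ij}}{z_{ij}}=0\quad\text{for each }i.$$
By Lem. A.2,
$$\mathrm dx_j=\sum_ia_{ij}\frac{\mathrm dz_{ij}}{z_{ij}}\qquad\text{with }a_{ij}\in L_j.$$
Eliminating the $\mathrm dz_{ip}$ gives
$$\sum_{j<p}\sum_i(a_{ij}-a_{ip})\frac{\mathrm dz_{ij}}{z_{ij}}=0.$$
The differentials in this sum are linearly independent. Since $p\ge3$, we obtain $a_{i1}=a_{i2}\in L_1\cap L_2=\mathbb K$.

Thus $x_1$ is algebraic over $\mathbb K(z_{11},\dots,z_{\ell1})$ and has the partial derivatives $a_{i1}/z_{i1}$. Its normalized trace is a rational function with the same partial derivatives. A derivative of a rational function has no residue, so all $a_{i1}$ vanish. Then $\mathrm dx_1=0$ and $\sigma_1\in\mathbb K$, a contradiction. ∎

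### 2) The order of a sum of roots

**Proposition A.4 (Lower bound on the order).** Let $\sigma_1,\dots,\sigma_p$ be pairwise inequivalent transcendental roots, and let $u=\sum_jr_j\sigma_j$ with nonzero constants $r_j$. Then $\operatorname{ord}u\ge p$. ◀

*Proof.* We first show that no transcendental root satisfies
$$\sum_{k=0}^{p-1}\lambda_k\sigma^{(k)}\in\mathbb K\qquad\text{with }0\ne\lambda\in\mathbb K^p.\tag{14}$$
Otherwise, all derivatives of $\sigma$ lie in a finite-dimensional space over a finite extension of $\mathbb C(t)$, and hence over $\mathbb C(t)$. So $\sigma$ solves a homogeneous linear differential equation with rational coefficients, and its entire orbit does too. But this orbit meets infinitely many classes, by Lems. 4.2 and A.1. By Prop. A.3, it spans an infinite-dimensional complex vector space. This is a contradiction.

Now suppose that $u,u',\dots,u^{(p-1)}$ are algebraically dependent over $\mathbb K$. Then $\sum_k\lambda_k\,\mathrm du^{(k)}=0$ for some nonzero $\lambda\in L^p$, where $L=L_1\cdots L_p$. By Prop. A.3, the $L$-spans of the differentials of the $L_j$ form a direct sum. Hence $\lambda$ belongs to each of the spaces
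$$W_j=\Big\{\lambda\in L^p:\ \sum_k\lambda_k\,\mathrm d\sigma_j^{(k)}=0\Big\}.$$
Each $W_j$ is defined by linear equations over $L_j$.

The chain
$$L^p\supseteq W_1\supseteq W_1\cap W_2\supseteq\dots\supseteq W_1\cap\dots\cap W_p$$
has $p$ inclusions and ends in a nonzero space. One inclusion is therefore an equality. For that index $j$, the space $W_j$ contains a nonzero vector with entries in $L_1\cdots L_{j-1}$, read as $\mathbb K$ if $j=1$.

Expand this vector in a $\mathbb K$-basis of $L_1\cdots L_{j-1}$. By linear disjointness from $L_j$, each coefficient vector lies in $W_j$. So $W_j$ contains a nonzero $\lambda\in\mathbb K^p$. This gives (14) for $\sigma_j$, which is impossible. ∎

### 3) The branches of the integral

Let $S$ be the set of roots with $\operatorname{Re}\sigma(t_0)<0$.

**Lemma A.5 (Continuation of $y$).** For every $g\in\Gamma$, the set $gS\triangle S$ is finite. Along a loop that induces $g$, the function $y$ continues analytically to $y+u_g''$, where
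$$u_g=\sum_{\sigma\in gS\setminus S}m_\sigma\sigma-\sum_{\sigma\in S\setminus gS}m_\sigma\sigma.\qquad ◀$$

*Proof.* By (10), the roots in the strip $|\operatorname{Re}s|\le1$ stay bounded along the loop. Near each of them, the curve $\{\chi=0\}$ is a single graph. By compactness, only finitely many continued roots ever enter the strip. Hence $gS\triangle S$ is finite.

Label the continued roots by their initial germs. At a point of the loop, choose $c\in(-1,1)$ such that the line $\operatorname{Re}s=c$ contains no root. Near that point, consider
$$-\frac1{2\pi i}\int_{c+i\mathbb R}\partial_t^2\log\chi\,\mathrm ds+\sum_{\substack{\sigma\in S\\\operatorname{Re}\sigma>c}}m_\sigma\sigma''-\sum_{\substack{\sigma\notin S\\\operatorname{Re}\sigma<c}}m_\sigma\sigma''.$$
The sums are finite, and the expression is holomorphic in $t$ by (10). It does not depend on $c$, because the residue of $\partial_t^2\log\chi$ at $\sigma$ is $-m_\sigma\sigma''$. These local expressions therefore continue one another. Taking $c=0$ gives $y$ at the start of the loop and $y+u_g''$ at its end. ∎

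*Proof of Thm. 4.3.* Suppose $\operatorname{ord}y=\nu<\infty$. Every continuation of $y$ has the same order. By Lem. A.5,
$$\operatorname{ord}u_g\le2\nu+2\qquad\text{for all }g\in\Gamma.\tag{15}$$

We first exclude cancellation within the classes. Call a class *regular* if any two members $\sigma$ and $r\sigma+c$ lie in the same half-plane at $t_0$ exactly when $r>0$. Only finitely many pairs $(r,c)$ occur, and $|\operatorname{Re}\sigma(t_0)|\to\infty$ along the roots. Hence the number $b_1$ of irregular classes is finite.

The group $\Gamma$ permutes the classes and preserves the relations within them. Suppose that a class $\alpha$ and its preimage $g^{-1}\alpha$ are both regular. Write the members of $\alpha$ as $\sigma=r_\sigma\sigma_\alpha+c_\sigma$. Each of $S\cap\alpha$ and $gS\cap\alpha$ is then either $\{r_\sigma>0\}$ or $\{r_\sigma<0\}$. If they differ, the contribution of $\alpha$ to $u_g$ is
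$$\pm\Big(\sum_{\sigma\in\alpha}m_\sigma|r_\sigma|\Big)\sigma_\alpha+\text{const},$$
with a nonzero coefficient.

Algebraic roots contribute an element of $\mathbb K$, which does not affect the order. By Prop. A.4 and (15), the set $gS\triangle S$ therefore meets at most $2\nu+2+2b_1$ classes. The orbit $O$ in the hypothesis consists of transcendental roots, so
$$|(gS\triangle S)\cap O|\le b_0(2\nu+2+2b_1)\qquad\text{for all }g\in\Gamma.\tag{16}$$

The group $\Gamma$ acts isometrically on the affine Hilbert space $\mathbf 1_{S\cap O}+\ell_2(O)$. By (16), the orbit of $\mathbf 1_{S\cap O}$ is bounded. The unique center of the smallest ball containing that orbit is a fixed point. Since $\Gamma$ is transitive on $O$, this fixed point is a constant function.

Thus $\mathbf 1_{S\cap O}$ differs from a constant by a square-summable function. This forces $S\cap O$ or $O\setminus S$ to be finite, contrary to the hypothesis. ∎
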